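# Optimal exploration by exchange arguments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker must choose one of several alternatives whose qualities are independent and either high or low. She discounts the future and can buy one noisy binary signal per period. Signals are symmetric and have the same precision and cost for all alternatives. This paper gives a short proof of Austen-Smith and Martinelli's complete characterization of optimal research two periods before a deadline. It also gives a short, independent proof of their three-period theorem, by an argument that works with any deadline or none. If stopping next period is optimal after good news only, an optimally researched alternative is the best one. If it is optimal after bad news only, that alternative is the second best, and beliefs must be sufficiently pessimistic. If it is optimal after both, the alternative is one of the top two.

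## 1 Introduction

Suppose that a committee has one post to fill and a shortlist of candidates. It can call one reference each week. Calls are costly, references are fallible, and the post produces nothing while it is vacant. Whom should the committee ask about next, and when should it appoint? A buyer ordering inspections and a laboratory screening compounds face the same questions.

Austen-Smith and Martinelli (2018), henceforth ASM, model this situation and explain why three standard frameworks do not cover it:

1. *Bandits* (Gittins, 1979). Here nothing is earned until research ends, and the value of a signal about one alternative depends on beliefs about the rest.
2. *Pandora's box* (Weitzman, 1979). Here one inspection does not reveal quality.
3. *Sequential sampling* (Wald, 1945). Here the decision maker selects the experiment as well as the time to stop.

ASM's central result, their theorem 5.1, gives the value and all optimal research decisions when two periods remain. Their theorem 6.1 adds that, with three periods left, only the top two alternatives can be optimally researched if some signal would end research. Their proof of the first result uses a four-part corollary and five lemmata, with separate calculations for the second, third and lower alternatives. Their proof of the second runs through the possible two-period continuation plans.

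This paper proves both results from first principles. For the two-period theorem, all alternatives below the leader are treated at once. Research on such an alternative cannot be followed by more research after bad news, because the plan could then be improved by reversing the order of two experiments or exchanging two names. Three candidate plans remain, and one identity completes their ranking. For the three-period theorem, the continuation plan is never computed. The proof therefore applies to every horizon, an extension that ASM conjecture in their conclusion. Like theirs, this result is silent about beliefs at which research continues after both signals.

The model, theorems 4.1 and 5.1 below, and the device of exchanging two names after conditioning on qualities are due to ASM, who use that device in their lemmata 6.2 and 6.3. Reversing adjacent experiments is the interchange argument familiar from scheduling and bandit theory (Gittins et al., 2011). The mirrored plan in lemma 6.3 adapts coupling by reflection (Lindvall and Rogers, 1986). I know of no proof of ASM's theorems other than their own.

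Several papers address nearby problems. Nikandrova and Pancs (2018) and Ke and Villas-Boas (2019) study the direction of learning between two alternatives in continuous time. Castañón (1995) uses symmetry of the signals to justify examining either of the two likeliest locations of a single object. Chandrasekaran and Karp (2014) and Katehakis et al. (2026) show that sampling the leader reaches a target belief fastest when the supply of alternatives is infinite. None of their results is used here.

Sections 2 and 3 set up the problem. Sections 4, 5 and 6 treat one, two and arbitrarily many remaining periods, and section 7 concludes. The lemmata are proved in the appendix.

## 2 The exploration problem

There are $n\ge2$ alternatives with independent qualities $\omega_x\in\{0,1\}$. The decision maker (DM) has beliefs $p\in[0,1]^n$, where $p_x=\Pr(\omega_x=1)$. In each period she either chooses an alternative $x$, which pays $\omega_x$ and ends the problem, or researches one at cost $c\ge0$. Researching $x$ produces a binary signal, good news (1) or bad news (0), that equals $\omega_x$ with probability $q\in(1/2,1)$. Signals are independent given the qualities. The discount factor is $\delta\in(0,1)$.

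The *horizon* $k\in\{0,1,\dots,\infty\}$ is the largest number of signals she may still buy. A *plan* assigns an action to each history of signals. It may choose any alternative, whether or not that alternative looks best. The *payoff* of a plan means its expected discounted payoff.

Alternatives are labeled so that $p_1\ge p_2\ge\dots\ge p_n$ at the current belief, and they keep these labels after news arrives. If $n=2$, set $p_3=0$.

## 3 Dynamic programming formulation

Let $\theta=2q-1$. At belief $\rho$, good and bad news have probabilities
$$q^+(\rho)=1-q+\theta\rho,\qquad q^-(\rho)=q-\theta\rho,$$
and lead to posteriors
$$\rho^+=q\rho/q^+(\rho),\qquad \rho^-=(1-q)\rho/q^-(\rho).$$
Both posteriors increase with $\rho$, and $(\rho^+)^-=\rho$. Write $p^{x\pm}$ for $p$ with $p_x$ replaced by $p_x^\pm$.

The value $W_k$ of the problem with horizon $k$ satisfies $W_0(p)=p_1$ and
$$W_k(p)=\max\{p_1,\ \max_x W_k^x(p)\},$$
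$$W_k^x(p)=-c+\delta\left[q^+(p_x)W_{k-1}(p^{x+})+q^-(p_x)W_{k-1}(p^{x-})\right],$$
where $\infty-1=\infty$. For finite $k$, this recursion and the existence of an optimal plan follow by backward induction. For $k=\infty$, they follow from Blackwell (1965): in a discounted problem with bounded rewards and finitely many actions, the value solves the Bellman equation and is attained by a stationary plan.

Let $\sigma_k(p)$ be the set of optimal first actions, with $x\in\sigma_k(p)$ meaning that researching $x$ is optimal. Let $R_k=\{p:W_k(p)>p_1\}$ be the set of beliefs at which stopping is not optimal.

The payoff of a fixed plan is affine in each belief. Given two alternatives $y$ and $z$, let $u_{ij}$ be its payoff conditional on $(\omega_y,\omega_z)=(i,j)$, that is, with $(p_y,p_z)$ replaced by $(i,j)$. Exchanging the names $y$ and $z$ throughout the plan interchanges $u_{01}$ and $u_{10}$ and leaves $u_{00}$ and $u_{11}$ alone. The payoff therefore changes by
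$$(p_y-p_z)(u_{01}-u_{10}).\tag{1}$$

## 4 Exploration with one period ahead

A *duel* between two alternatives consists of researching one of them, choosing it after good news, and choosing the other after bad news. If the two beliefs are $\rho$ and $\nu$, the duel pays
$$D(\rho,\nu)=-c+\delta w(\rho,\nu),\qquad w(\rho,\nu)=q\rho+q^-(\rho)\nu=q(\rho+\nu)-\theta\rho\nu.$$
This is symmetric and strictly increasing in each argument. So it does not matter which contestant is researched, and the best duel is between the top two.

**Theorem 4.1.** *(i) $W_1(p)=\max\{p_1,D(p_1,p_2)\}$. Moreover, $x\in\sigma_1(p)$ if and only if $p_x\ge p_2$ and $D(p_1,p_2)\ge p_1$.*

*(ii) If $p_1>0$ and $p_1^-\ge p_2$, stopping is the only optimal action with one period ahead. In particular, if $p_1>0$, it is the only optimal action at $p^{1+}$.*

*Proof.* The case $p=0$ is immediate, so let $p_1>0$. After researching $x$, the DM either makes the same choice after both signals or holds a duel between $x$ and the best other alternative. Hence
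$$W_1^x(p)=\max\Big\{-c+\delta p_1,\ D\big(p_x,\max_{y\ne x}p_y\big)\Big\}.$$
The first term is less than $p_1$. The second is at most $D(p_1,p_2)$, with equality exactly when $p_x\ge p_2$. This proves (i). If $p_1^-\ge p_2$, then $D(p_1,p_2)\le D(p_1,p_1^-)=-c+\delta p_1<p_1$, which proves (ii). □

## 5 Exploration with two periods ahead

With two periods left, two further plans matter. The *leader plan* researches an alternative with belief $p_1$, chooses it after good news, and holds the best duel after bad news. The *runner-up plan* researches an alternative with belief $p_2$, holds the best duel after good news, and chooses the best other alternative after bad news. Their payoffs are
$$\hat W_2(p)=-c+\delta\left[qp_1+q^-(p_1)\,D(\max\{p_1^-,p_3\},p_2)\right],$$
$$\tilde W_2(p)=-c+\delta\left[q^+(p_2)\,D(p_1,p_2^+)+q^-(p_2)\,p_1\right].$$
(ASM display only the bracketed expressions. The first period's cost and discounting are needed for these to be the payoffs they describe.) Define also
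$$B(p)=(1-\delta)p_1p_2-(1-p_1-p_2)c+\frac{\delta}{\theta}\,q^-(p_1)q^-(p_2)\max\{p_3-p_1^-,0\}.$$

The following is ASM's theorem 5.1.

**Theorem 5.1.** *(i) If $p^{1-},p^{2+}\notin R_1$, then $W_2(p)=W_1(p)$, $p\in R_2\Leftrightarrow p\in R_1$, and*
$$p\in R_2\ \Rightarrow\ \sigma_2(p)=\{x:p_x\ge p_2\}.$$

*(ii) If $p^{1-}\in R_1$ or $p^{2+}\in R_1$, then*
$$W_2(p)=\begin{cases}\max\{p_1,\hat W_2(p)\}&\text{if }B(p)\ge0,\\ \max\{p_1,\tilde W_2(p)\}&\text{if }B(p)\le0,\end{cases}$$
*and*
$$p\in R_2\ \Rightarrow\ \sigma_2(p)=\begin{cases}\{x:p_x=p_1\}&\text{if }B(p)>0,\\ \{x:p_x\ge p_2\}&\text{if }B(p)=0,\\ \{x:p_x=p_2\}&\text{if }B(p)<0.\end{cases}$$

The proof needs two lemmata. The first shows that no other plan has to be considered.

**Lemma 5.1.** *If $p\in R_2$ and $x\in\sigma_2(p)$, then at least one of the following holds:*

- *(a) $p_x\ge p_2$ and $W_2(p)=D(p_1,p_2)$;*
- *(b) $p_x=p_1$ and $W_2(p)=\hat W_2(p)$;*
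- *(c) $p_x=p_2$ and $W_2(p)=\tilde W_2(p)$.*

The second ranks the two longer plans.

**Lemma 5.2.** $\hat W_2(p)-\tilde W_2(p)=\delta\theta B(p)$.

*Proof of theorem 5.1.* The best duel, the leader plan and the runner-up plan are all feasible. By lemma 5.1,
$$W_2(p)=\max\{p_1,\ D(p_1,p_2),\ \hat W_2(p),\ \tilde W_2(p)\}.$$
For $p\in R_2$, the lemma also shows that $\sigma_2(p)$ consists of the possible first moves of those plans that attain this maximum.

Now $\hat W_2(p)$ is obtained from $W_1^1(p)$ by holding the best duel at $p^{1-}$ instead of stopping there. Likewise, $\tilde W_2(p)$ is obtained from $W_1^2(p)$ by holding the best duel at $p^{2+}$. Both $W_1^1(p)$ and $W_1^2(p)$ lie between $D(p_1,p_2)$ and $W_1(p)$.

In case (i), neither change is an improvement, so $W_2(p)=W_1(p)$. If this value exceeds $p_1$, the best duel attains it, and $\sigma_2(p)=\{x:p_x\ge p_2\}$.

In case (ii), at least one change is a strict improvement, so $\max\{\hat W_2(p),\tilde W_2(p)\}>D(p_1,p_2)$. The single duel drops out, and lemma 5.2 decides between the other two plans. □

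## 6 Exploration with any number of periods ahead

This section concerns optimal research decisions after which some signal makes stopping optimal. It does not use section 5.

**Theorem 6.1.** *Let $k\in\{1,2,\dots,\infty\}$ and $x\in\sigma_k(p)$.*

- *(i) If $p^{x+},p^{x-}\notin R_{k-1}$, then $p_x\ge p_2$.*
- *(ii) If $p^{x+}\notin R_{k-1}$ and $p^{x-}\in R_{k-1}$, then $p_x=p_1$.*
- *(iii) If $p^{x+}\in R_{k-1}$ and $p^{x-}\notin R_{k-1}$, then $p_x=p_2$ and $(1-\delta)p_1p_2\le c(1-p_1-p_2)$.*

In all three cases $p_x\ge p_2$, which for $k=3$ is ASM's theorem 6.1. Case (iii) cannot arise if $c=0$ or $p_1+p_2\ge1$.

The first lemma records two ways in which the DM can imitate a plan.

**Lemma 6.1.** *For any plan with horizon $k$, each of the following is at most $W_k(p)$:*

- *(a) its payoff conditional on all alternatives in a given set having low quality;*
- *(b) $p_yu_{11}+(1-p_y)u_{00}$, where $u_{ij}$ is its payoff conditional on $(\omega_y,\omega_z)=(i,j)$.*

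*Consequently, if a plan is optimal at $p$ and $p_z>0$, its payoff is nondecreasing in the belief about $z$.*

The next says that when only one signal ends research, that signal confirms a current leader.

**Lemma 6.2.** *Let $x\in\sigma_k(p)$, with exactly one of $p^{x+},p^{x-}$ in $R_{k-1}$. Let $z$ be a best alternative at the other posterior, where the DM stops. Then $z=x$ if and only if she stops after good news, and $p_z=p_1$.*

The last two deal with stopping after bad news. Both assume
$$x\ne1,\qquad x\in\sigma_k(p),\qquad p^{x+}\in R_{k-1},\qquad p^{x-}\notin R_{k-1}.\tag{2}$$

**Lemma 6.3.** *Under (2), $(1-\delta)p_1p_x\le c(1-p_1-p_x)$.*

**Lemma 6.4.** *Under (2), if $p_x\le1/2$, then $p_x=p_2$.*

*Proof of theorem 6.1.* In case (i), $W_1^x(p)=W_k(p)\ge W_1(p)$, so $x\in\sigma_1(p)$ and theorem 4.1 applies. Case (ii) is contained in lemma 6.2.

In case (iii), lemma 6.2 provides a leader other than $x$, so ties can be labeled to make (2) hold. The two posteriors differ, so $p_x>0$. Lemma 6.3 then forces $p_1+p_x<1$, and hence $p_x<1/2$. Lemma 6.4 gives $p_x=p_2$, and lemma 6.3 gives the stated inequality. □

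## 7 Conclusions

With two periods left, optimal research reduces to a choice among a single duel, the leader plan and the runner-up plan. With any horizon, the same pattern governs decisions that may be the last: research that ends only on good news concerns the best alternative, and research that ends only on bad news concerns the second best.

The arguments rely on binary qualities and on symmetric signals with a common precision and cost. They do not identify the optimal action when research continues after both signals. ASM's three-period example shows that the third alternative can then be optimal.

## Appendix: Proofs of the lemmata

**Proof of lemma 5.1.** Since $p\in R_2$, we have $p_1>0$. By theorem 4.1, after the first signal the DM can optimally hold the best duel if her posterior is in $R_1$ and stop otherwise.

If she stops after both signals, then $W_1^x(p)=W_2(p)\ge W_1(p)$, and theorem 4.1(i) gives (a). Otherwise, if $p_x=p_1$, theorem 4.1(ii) shows that she stops after good news, so she duels after bad news and (b) holds. It remains to treat $p_x<p_1$ with a duel after at least one signal. Alternative 1 stays among the top two, so every such duel can be held by researching 1.

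*A duel after both signals.* She researches $x$ and then 1, whatever the news. Researching 1 and then $x$, with the same final choices, pays the same and is therefore also optimal. But this plan researches at $p^{1+}$, contrary to theorem 4.1(ii).

*A duel after bad news only.* By theorem 4.1(ii), the opponent $y$ of alternative 1 has a belief above $p_1^-\ge p_x^-$, so $y\ne x$. This duel pays more than $p_1$ and is also available after good news. Stopping after good news must therefore mean choosing $x$. Conditional on $(\omega_1,\omega_x)$, the whole plan pays
$$u_{01}=-c+\delta[q+(1-q)D(0,p_y)],\qquad u_{10}=-c+\delta qD(1,p_y).$$
Thus $u_{01}-u_{10}=\delta[q(1-\delta q)+\theta c]>0$. By (1), exchanging the names 1 and $x$ is a strict improvement, a contradiction.

*A duel after good news only.* The duel pays more than $p_1$. It must involve $x$, or it would also beat stopping after bad news. The plan therefore pays
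$$-c+\delta p_1+\delta\,q^+(p_x)\left[D(p_1,p_x^+)-p_1\right].$$
The bracket is positive, and both it and $q^+(p_x)$ increase strictly with $p_x$. If $p_x<p_2$, using alternative 2 in place of $x$ would pay more. Hence $p_x=p_2$, and (c) holds. □

**Proof of lemma 5.2.** The definitions give
$$q^-(p_1)\,w(p_1^-,p_2)=q(1-q)p_1+q^2p_2-\theta p_1p_2,$$
$$q^+(p_2)\,w(p_1,p_2^+)=q(1-q)p_1+q^2p_2.$$
Also, $qp_1-q^-(p_2)p_1=\theta p_1p_2$ and $q^-(p_1)-q^+(p_2)=\theta(1-p_1-p_2)$. So if $p_3\le p_1^-$,
$$(\hat W_2-\tilde W_2)/\delta=\theta p_1p_2-c\theta(1-p_1-p_2)-\delta\theta p_1p_2=\theta B(p).$$
If $p_3>p_1^-$, replacing $p_1^-$ by $p_3$ raises $w(\cdot,p_2)$ by $q^-(p_2)(p_3-p_1^-)$. This supplies the last term of $B(p)$. □

**Proof of lemma 6.1.** For (a), follow the plan, but replace each signal about a member of the set by an artificial signal that is good with probability $1-q$. The DM then acts as if those alternatives had low quality, and choosing one of them pays at least zero. She thus earns at least the payoff in (a). Her behavior is a mixture of plans, so she earns at most $W_k(p)$.

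For (b), follow the plan but use $y$ whenever it calls for researching or choosing $z$. Given $\omega_y=i$, this pays $u_{ii}$.

Finally, the payoff of an optimal plan is affine in the belief about $z$, and by (a) it is no larger at $0$ than at $p_z>0$. □

**Proof of lemma 6.2.** The posteriors differ, so $0<p_x<1$. Let $p'$ be the one in $R_{k-1}$ and let $\pi$ be an optimal plan there. Let $f(\rho)$ be the payoff of $\pi$ when the belief about $x$ is replaced by $\rho$.

If the DM stops after good news and $z\ne x$, lemma 6.1 gives $f(p_x^+)\ge f(p_x^-)>p_z$. If she stops after bad news and $z=x$, the affine function $f(\rho)-\rho$ is positive at $p_x^+$ and nonpositive at 1, so $f(p_x^-)>p_x^-$. In both cases $\pi$ would beat stopping. This proves the first assertion.

Suppose now that $p_z<p_1$. Either she stops after good news and $x=z$, or she stops after bad news and $x=1$, since otherwise 1 would be better than $z$. In both cases $p'_z>0$; in the second, this is because $p_z\ge p_1^->0$. In both cases she stops with probability $q$ when $(\omega_1,\omega_z)=(0,1)$, and with probability $1-q$ when $(\omega_1,\omega_z)=(1,0)$.

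Let $v_{ij}\le1$ be the payoff of $\pi$ given $(\omega_1,\omega_z)=(i,j)$. Raising the belief about $z$ to 1 and using lemma 6.1,
$$p_1'v_{11}+(1-p_1')v_{01}\ge W_{k-1}(p')>p_1'.$$
Hence $v_{01}>0$, and the conditional payoffs of the whole plan satisfy
$$u_{01}=-c+\delta[q+(1-q)v_{01}]>-c+\delta qv_{10}=u_{10}.$$
By (1), exchanging the names 1 and $z$ is a strict improvement, a contradiction. □

In the next two proofs, $\Pi$ is an optimal plan that researches $x$, chooses 1 after bad news, and continues research after good news. Such a plan exists by (2).

**Proof of lemma 6.3.** If $\Pi$ chooses $J$ at date $T$, its realized payoff minus $\omega_1$ is
$$\delta^T(\omega_J-\omega_1)-\sum_{t<T}\delta^t\big(c+(1-\delta)\omega_1\big),$$
where the first term is zero if $T=\infty$. Thus a history of length $t$, when reached, contributes $\delta^t(\omega_J-\omega_1)$ if $\Pi$ chooses $J$ there, and $-\delta^t(c+(1-\delta)\omega_1)$ if $\Pi$ researches there.

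The *score* of a history is the number of good signals minus the number of bad signals about 1 and $x$ together. A nonempty history is *open* if its score has not yet returned to zero. Define a mirrored plan $\Pi'$ that keeps a record of signals and runs $\Pi$ on that record. While the record is empty or open, a call to research 1 or $x$ is carried out by researching the other of the two and recording the opposite of its signal. All other calls, including the final choice, are carried out literally.

If $\omega_1\ne\omega_x$, a mirrored signal has the same distribution as the signal it replaces, so $\Pi$ and $\Pi'$ pay the same.

If $\omega_1=\omega_x$, mirroring interchanges the probabilities $q$ and $1-q$. Fix the other qualities. Let $\ell_i(h)$ be the probability that $\Pi$ reaches history $h$ when $\omega_1=\omega_x=i$, and let $\gamma_i(h)$ be the contribution of $h$ in that state. If $h$ is not open, its mirrored part has equally many good and bad signals, so its probability is the same under both plans. If $h$ is open, $\Pi'$ interchanges $\ell_0(h)$ and $\ell_1(h)$. The gain from using $\Pi'$ is therefore the expectation, over the other qualities, of
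$$\sum_{h\text{ open}}\big(\ell_1(h)-\ell_0(h)\big)\Big[(1-p_1)(1-p_x)\gamma_0(h)-p_1p_x\gamma_1(h)\Big].$$
Discounting makes the sum absolutely convergent.

The history consisting of one bad signal has $\gamma_0=\gamma_1=0$. Every other open history begins with good news, so its score $N$ is positive and $\ell_1/\ell_0=(q/(1-q))^N>1$. Where $\Pi$ stops, $\gamma_0\ge0\ge\gamma_1$, and the bracket is nonnegative. Where $\Pi$ researches, as it does after the first good signal, the bracket equals
$$\delta^t\left[(1-\delta)p_1p_x-c(1-p_1-p_x)\right].$$
If this were positive, $\Pi'$ would be strictly better than $\Pi$. □

**Proof of lemma 6.4.** Suppose that $p_x<p_2$. Condition on $(\omega_2,\omega_x)=(i,j)$. Let $g_{ij}$ be the payoff of $\Pi$ minus $p_1$, and let $v_{ij}$ be the payoff of its continuation after good news minus $p_1$. Then
$$g_{ij}=-c-(1-\delta)p_1+\delta q^+(j)\,v_{ij}.\tag{3}$$
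The states $(1,0)$ and $(0,1)$ have probabilities $\alpha=p_2(1-p_x)$ and $\beta=(1-p_2)p_x$, with $\alpha>\beta$.

Consider two deviations. The first exchanges the names 2 and $x$ throughout $\Pi$. The second researches 2 instead of $x$ in the first period and changes nothing else, which replaces $q^+(j)$ by $q^+(i)$ in (3). Neither is profitable, so by (1) and (3),
$$qv_{01}\le(1-q)v_{10},\qquad \alpha v_{10}\le\beta v_{01}.$$
If $v_{10}>0$, the first inequality gives $v_{01}<v_{10}$ and the second gives $v_{01}>v_{10}$. Hence $v_{10}\le0$, and then $v_{01}\le0$ by the first inequality. By (3), $g_{10}$ and $g_{01}$ are negative.

Let $G=W_k(p)-p_1\ge0$. Lemma 6.1 gives $g_{00}\le G$ and $p_2g_{11}+(1-p_2)g_{00}\le G$. Dropping the terms for the two mixed states and using $p_x\le1/2$,
$$\begin{aligned}
G&<p_2p_xg_{11}+(1-p_2)(1-p_x)g_{00}\\
&=p_x\big[p_2g_{11}+(1-p_2)g_{00}\big]+(1-p_2)(1-2p_x)g_{00}\\
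&\le p_xG+(1-2p_x)G\ \le\ G,
\end{aligned}$$
a contradiction. Thus $p_x\ge p_2$, and $x\ne1$ gives $p_x=p_2$. □

## References

Austen-Smith, D., Martinelli, C., 2018. Optimal exploration. Working paper, version of December 5.

Blackwell, D., 1965. Discounted dynamic programming. Annals of Mathematical Statistics 36, 226–235.

Castañón, D. A., 1995. Optimal search strategies in dynamic hypothesis testing. IEEE Transactions on Systems, Man, and Cybernetics 25, 1130–1138.

Chandrasekaran, K., Karp, R., 2014. Finding a most biased coin with fewest flips. Proceedings of the Conference on Learning Theory. arXiv:1202.3639.

Gittins, J. C., 1979. Bandit processes and dynamic allocation indices. Journal of the Royal Statistical Society, Series B 41, 148–177.

Gittins, J., Glazebrook, K., Weber, R., 2011. Multi-Armed Bandit Allocation Indices, 2nd Edition. Wiley.

Katehakis, M. N., Ross, S. M., Zhao, T., 2026. Finding a population having the better distribution: Theory and sequential search. arXiv:2612.41060.

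Ke, T. T., Villas-Boas, J. M., 2019. Optimal learning before choice. Journal of Economic Theory 180, 383–437.

Lindvall, T., Rogers, L. C. G., 1986. Coupling of multidimensional diffusions by reflection. Annals of Probability 14, 860–872.

Nikandrova, A., Pancs, R., 2018. Dynamic project selection. Theoretical Economics 13, 115–143.

Wald, A., 1945. Sequential tests of statistical hypotheses. Annals of Mathematical Statistics 16, 117–186.

Weitzman, M., 1979. Optimal search for the best alternative. Econometrica 47, 641–654.
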